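# Peel: Private Learning Beyond Statistical Queries via Independent Noisy Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Most private training algorithms repeatedly release a sum of per-record vectors plus fresh noise, and account for privacy by composition. Such algorithms can simulate statistical queries, but their power under arbitrary noise distributions has been unknown. We show that they are strictly stronger than statistical queries and strictly weaker than central differential privacy.

We propose Peel, a scheme that evaluates a polynomial of degree $R$ using $R$ sums with mutually independent noise. At constant privacy and accuracy, it agnostically learns any class of $d$ hypotheses on $n$-bit records from $\tilde O(n)\exp(O(\sqrt{\log d\log\log d}))$ samples. In particular, it learns parities from $\exp(O(\sqrt{n\log n}))$ samples.

We also prove lower bounds for arbitrary noise. Each additional use of a record can save exponentially many samples. In the worst case, replacing a $k$-sample test by $\varepsilon$-private noisy sums costs $(k/\varepsilon)^{\Theta(k)}$ samples, however many rounds are allowed.

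## 1 Introduction

The use of sensitive data in machine learning has made differential privacy (DP) [13] a standard requirement. The most common way to meet it is the *noisy sum*. Each record is mapped to a vector, and an aggregator releases the sum of these vectors plus fresh noise. A server then chooses the next map. The SuLQ framework [8] and DP-SGD [1] both have this form. Nobody keeps a secret between rounds apart from the records, and the privacy costs of the rounds compose.

However, this simplicity may limit what can be learned. Noisy sums can simulate every statistical query (SQ) algorithm [8, 21]. A central curator can do much more than an SQ algorithm. It learns any class of $d$ hypotheses from $O(\log d)$ samples [20], whereas parities require exponentially many statistical queries.

Existing lower bounds do not locate noisy sums between these two models. Cheu and Ullman [12] proved that agnostic learning of parities requires $\Omega(2^{n/2})$ samples in the pan-private and one-round robust shuffle models, where each record is read once. Iterative training reads each record many times. Its noise distribution is also a design choice [15, 18].

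This leaves the following question open: ***with arbitrary noise and reuse of records, are noisy sums limited to statistical queries, or are they as powerful as a central curator?***

We show that neither is the case. Our scheme, Peel, uses noise consisting of a uniform mask together with a noisy evaluation of a fixed polynomial on that mask. One release reduces the evaluation of a polynomial on the data to the evaluation of a publicly known polynomial of lower degree. After $R$ releases, a polynomial of degree $R$ has been evaluated.

We also identify the limits of every such scheme. A protocol with $R$ rounds cannot detect structure that is invisible in $2R$ samples. A protocol with many rounds needs $(R/\varepsilon)^{\Omega(R)}$ samples to detect it, provided it is hidden well enough. Peel matches the first bound exactly, and the second up to the constant in the exponent.

**Example.** Two records are vectors $x,x'\in\mathbb F_2^n$, and the server wants $\langle x,x'\rangle$. Let $\xi_1,\xi_2$ be independent bits, each equal to one with probability $1/(1+e^{\varepsilon})$.

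In the first round, the records send $(x,0,0)$ and $(0,x',0)$. The noise is $(a,a',\langle a,a'\rangle+\xi_1)$ with $a,a'$ uniform. The server sees $y=x+a$, $y'=x'+a'$ and a noisy bit.

In the second round, the records send $\langle x,y'\rangle$ and $\langle y,x'\rangle$, and the noise is $\xi_2$. Each round is $\varepsilon$-DP. The two noisy bits and $\langle y,y'\rangle$ add up to $\langle x,x'\rangle+\xi_1+\xi_2$. ∎

**Contributions.**

1. Peel, which learns every class of $d$ hypotheses from $d^{o(1)}\tilde O(n)$ samples. Some classes that are not SQ learnable become learnable from polynomially many samples.
2. A strict round hierarchy. For every $R\ge2$, we give a testing problem that takes a constant number of samples with $R$ rounds, and exponentially many in the record length with $R-1$ rounds.
3. A separation from central DP for arbitrary noise and any number of rounds. It determines the worst-case overhead for testing up to the constant in the exponent.

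Section 2 reviews earlier work. Section 3 gives the model, the lower bounds and the scheme. Section 4 applies the scheme to learning.

## 2 Related work

Kasiviswanathan et al. [20] characterized local private learning by statistical queries, and used parities to separate it from central DP. In the local model, reusing records under basic composition adds essentially no power [19]. Our hierarchy shows that aggregation changes this. Lower bounds for parities in intermediate trust models appear in [11, 12]. Our proofs switch one record at a time, as in the hybrid argument of [12].

Another line of work studies gradient descent without privacy. SGD can simulate arbitrary learners when gradients are precise enough, and reduces to statistical queries when they are coarse [2, 3]. Beimel et al. [7] showed that two shuffle rounds support general secure computation with an honest majority. Their parties carry secrets between rounds, which our model excludes.

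The closest hierarchy is that of Feldman and Ghazi [14]. They separate queries on $k+1$ samples from queries on $k$ samples, using linear structure over finite fields. Their oracle is given joint access to several records. Our encoders see one record each, while a single round may involve all records.

Several of our tools are classical.

- Evaluating a polynomial at a masked input goes back to instance hiding [6] and multiplication triples [5]. Those methods correlate the masks of different messages, whereas our rounds have independent noise.
- Repeated Cauchy–Schwarz is the standard method for multiparty communication and correlation bounds [4, 23].
- Our learner amplifies correlations by taking powers, as in [22], and combines a weak distinguisher with multiplicative weights, as in [16, 17].

## 3 Peel

This section defines noisy-sum protocols, bounds their power, and gives a matching scheme. All proofs are in Appendix A.

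### 3.1 Preliminaries

**Basic notation.** Records lie in a finite set $\mathcal X$, and there are $m$ of them. We write $\mathrm{TV}$ for total variation distance. Two laws are $(\varepsilon,\delta)$-close if each assigns to every event at most $e^\varepsilon$ times the probability assigned by the other, plus $\delta$.

**Concentrated privacy.** Two laws are $\rho$-concentrated if their Rényi divergences of every order $r>1$, in both directions, are at most $r\rho$. We use four facts from [10].

- (F1) Laws that are $(\varepsilon,0)$-close are $\varepsilon^2/2$-concentrated.
- (F2) Laws that are $\rho$-concentrated are $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-close.
- (F3) The parameter $\rho$ adds under adaptive composition and does not grow under post-processing.
- (F4) If a mechanism has $\rho$-concentrated outputs on inputs differing in one position, then it has $k^2\rho$-concentrated outputs on inputs differing in $k$ positions.

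**Hidden structure.** Let $U$ be a distribution on $\mathcal X$, and let $(D_s)$ be a finite family of distributions with a random index $s$. Define
$$\eta_k=\mathrm{TV}\big(\mathbb E_s D_s^{\otimes k},\,U^{\otimes k}\big).$$
This is nondecreasing in $k$. For a given protocol, $P_s$ and $P_U$ denote the laws of the transcript on i.i.d. records from $D_s$ and from $U$.

### 3.2 Framework

A noisy-sum protocol has $T$ rounds. Its history $H_t$ consists of public coins and the first $t$ releases. Round $t$ is specified by two objects, which may depend on $H_{t-1}$.

**Encoders, $\psi$.** Record $z_i$ sends $\psi_{t,i}(z_i)\in V_t$. The space $V_t$ is a countable abelian group with counting measure, or a Euclidean space with Lebesgue measure. Encoders may use independent private coins that are fresh in each round.

**Noise, $p$.** The aggregator draws a fresh $W_t$ from an arbitrary density $p_t$ on $V_t$ and releases
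$$Y_t=\sum_{i=1}^m\psi_{t,i}(z_i)+W_t .$$

The output is any function of $H_T$. Let $p_{t,i,z}$ be the density of $\psi_{t,i}(z)+W_t$. Privacy compares this density with $p_t$, which corresponds to the record being absent.

**Definition 1.** Round $t$ is *$(\varepsilon_0,\delta)$-private* if $p_{t,i,z}$ and $p_t$ are $(\varepsilon_0,\delta)$-close for all histories and all $i,z$. Given fixed numbers $\varepsilon_{t,i}$, the protocol has

- *pure budget $\varepsilon$* if these pairs are always $(\varepsilon_{t,i},0)$-close and $\sum_t\varepsilon_{t,i}\le\varepsilon$ for each $i$;
- *concentrated budget $\varepsilon$* if they are always $\varepsilon_{t,i}^2/2$-concentrated and $\sum_t\varepsilon_{t,i}^2\le\varepsilon^2$ for each $i$.

By (F1), a pure budget is also a concentrated budget. The latter additionally covers Gaussian noise and advanced composition.

Our constructions have pure budget $\varepsilon$, and they are also $\varepsilon$-DP under replacement of a record. Conversely, deterministic encoders that are private under replacement satisfy Definition 1 after subtracting $\psi_{t,i}(z_0)$ for a fixed $z_0$.

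**Definition 2.** A protocol has *depth $R$* if its rounds form consecutive phases of at most $R$ rounds, and the phases use disjoint, predetermined sets of records.

Every $R$-round protocol has depth $R$.

### 3.3 Limits of encoders and noise

How much can be gained by choosing the encoders and the noise freely? We first restrict the depth.

**Theorem 1.** Every protocol of depth $R$ with $(\varepsilon_0,\delta)$-private rounds satisfies
$$\mathbb E_s\mathrm{TV}(P_s,P_U)\le 5m^2e^{2R\varepsilon_0}\,(\eta_{2R}+R\delta)^{2^{-R}} .$$

Thus each round accounts for at most two samples' worth of joint structure, regardless of the dimension of the messages.

**Budget bound.** A protocol could try to avoid Theorem 1 by dividing its budget among many rounds. To treat this case, put $S=\max_i\sum_t\varepsilon_{t,i}$. We have $S\le\varepsilon$ for a pure budget and $S\le\varepsilon\sqrt T$ for a concentrated budget.

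**Theorem 2.** There is an absolute constant $C$ with the following property. Let $R\ge2$, and consider a protocol of any depth with concentrated budget $\varepsilon\le1$. If
$$\ln(1/\eta_{2R-2})\ge C\,4^RR^2\big(m^2+\ln(2+S)\big),$$
then
$$\mathbb E_s\mathrm{TV}(P_s,P_U)\le 6m\sqrt{(2\varepsilon^2)^R/R!}+\tfrac1{10}.$$

For a pure budget, this statement does not depend on the number of rounds.

### 3.4 Optimal noise schemes

Can these bounds be attained? We show that they can, with noise vectors that are mutually independent and whose laws are fixed in advance. We work modulo an integer $Q\ge2$. Appendix B converts the scheme to real vectors.

**The noise.** Fix $\varepsilon_0\le1$ and put $\tau=\tanh(\varepsilon_0/2)$. Define a law on $\mathbb Z_Q$ by
$$\pi(a)=\big(1+\tau\cos(2\pi a/Q)\big)/Q .$$
Its first Fourier coefficient, denoted $\lambda$, equals $\tau/2$ for $Q\ge3$ and $\tau$ for $Q=2$. In both cases $\lambda\ge\varepsilon_0/5$.

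For integers $N,k\ge1$, let
$$G_k(w)=\sum_{l=1}^{(N+1)^k}\prod_{a=1}^k w_{l,a}.$$
The noise of order $k$ is $(W,\,G_k(-W)+\xi)$, where $W$ is uniform and $\xi\sim\pi$ is independent of $W$.

**The scheme.** A group of records has features $\phi_i(z_i)\in\mathbb Z_Q^N$ with sum $u$. Every polynomial of degree at most $k$ in $N$ variables can be written as $G_k\circ L$ with $L$ affine. To do so, use one product per monomial, pad it with factors equal to one, and absorb its coefficient into the first factor.

> **Algorithm 1: Peel.**
>
> **Input:** a public polynomial $F_R$ over $\mathbb Z_Q$ of degree at most $R$.
>
> For $k=R,R-1,\dots,1$:
>
> 1. Write $F_k=G_k\circ L_k$, where $L_k(x)=A_kx+v_k$.
> 2. Record $i$ sends $(A_k\phi_i(z_i),0)$. The aggregator adds fresh noise $(W_k,G_k(-W_k)+\xi_k)$.
> 3. The server adds $(v_k,0)$ to the release and calls the result $(y_k,c_k)$.
> 4. Set $F_{k-1}(x)=G_k(L_k(x))-G_k(L_k(x)-y_k)$.
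>
> **Output:** $o=F_0+c_1+\dots+c_R$.

Disjoint groups can run the algorithm in the same $R$ rounds, using separate blocks of coordinates with independent noise. The first lemma gives privacy.

**Lemma 3.** Each round of Peel is $(\varepsilon_0,0)$-private, and is $\varepsilon_0$-DP under replacement of a record.

The second lemma shows that the masks cancel.

**Lemma 4.** Each $F_k$ has degree at most $k$, and $o=F_R(u)+\xi_1+\dots+\xi_R$. Consequently,
$$\mathbb E\cos(2\pi o/Q)=\lambda^R\cos(2\pi F_R(u)/Q).$$
With suitable features, $F_R(u)$ can be any sum of $\mathbb Z_Q$-valued functions that each depend on at most $R$ records.

We apply the scheme to the following problem. Let $R\ge2$, let $q\ge20R^2$ be prime, and let $U$ be uniform on $\mathbb F_q^2$. For a polynomial $s$ of degree at most $2R-2$, let $D_s$ be uniform on its graph. The problem $\mathrm{Curve}(R,q)$ is to accept under every $D_s$ and reject under $U$, each with probability at least $2/3$.

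**Theorem 5.** Let $\varepsilon\le1$. Every testing problem solvable from $k$ samples without privacy is solvable with pure budget $\varepsilon$ from $O(k(5k/\varepsilon)^{2k})$ samples. For $\mathrm{Curve}(R,q)$, the following hold.

- (a) It is solvable from $2R$ samples without privacy, and from $O(R/\varepsilon)$ samples with central $\varepsilon$-DP.
- (b) It is solvable in $R$ rounds with pure budget $\varepsilon$ from $O(R(5R/\varepsilon)^{2R})$ samples.
- (c) At depth $R-1$ with $(1,0)$-private rounds, it requires $\Omega(e^{-R}q^{2^{-R}})$ samples.
- (d) At any depth with concentrated budget $\varepsilon$, it requires at least $\frac1{60}\big(R/(6\varepsilon^2)\big)^{R/2}$ samples, provided $\ln q\ge(C'R/\varepsilon^2)^R\ln(2+S)$. Here $C'$ is an absolute constant.

Parts (b) and (c) give the strict hierarchy. They also show that $\eta_{2R}$ cannot be replaced by $\eta_{2R-1}$ in Theorem 1, since this family has $\eta_{2R-1}\le2R^2/q$.

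Parts (a) and (d) show that the general overhead $(k/\varepsilon)^{O(k)}$ is optimal up to the constant in the exponent. For pure budget $1$ and $n$-bit records, they give a problem that takes $O(\log n/\log\log n)$ samples centrally and $n^{1/2-o(1)}$ samples with noisy sums.

## 4 Applications to learning

We now turn from testing to distribution-free learning. Peel can test the $\ell_R$ norm of a vector of $d$ means, and this norm is within a factor $d^{1/R}$ of the largest entry. This is enough to drive multiplicative weights.

**Theorem 6.** Let $h_1,\dots,h_d:\mathcal X\to\{0,1\}$ with $d\ge2$. Let $R\ge2$ be even, let $\varepsilon\le1$, and let $\alpha,\beta\in(0,1/2)$. There is a protocol of depth $R$ and pure budget $\varepsilon$ that uses
$$\tilde O\!\left(R^2(5R/\varepsilon)^{2R}\,d^{12/R}\,\frac{\log|\mathcal X|}{\alpha^4}\right)$$
samples from any distribution $D$. With probability at least $1-\beta$, it outputs a distribution $D'$ with
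$$\max_a|\mathbb E_Dh_a-\mathbb E_{D'}h_a|\le\alpha .$$
Here $\tilde O$ hides factors polylogarithmic in $d$, $\log|\mathcal X|$, $1/\alpha$ and $1/\beta$.

**Agnostic learning.** Let $h_a$ indicate an error of the $a$th hypothesis. A hypothesis with least error under $D'$ has excess error at most $2\alpha$ under $D$. For constant $\varepsilon,\alpha,\beta$, taking $R$ of order $\sqrt{\log d/\log\log d}$ gives sample complexity
$$\tilde O(\log|\mathcal X|)\cdot\exp\big(O(\sqrt{\log d\log\log d})\big).$$

**Corollary 7.** Fix $\varepsilon\le1$, and consider protocols with pure budget $\varepsilon$.

- (a) Parities on $n$ bits are agnostically learnable to any constant accuracy from $\exp(O(\sqrt{n\log n}))$ samples.
- (b) Parities of $\lfloor\log n/\log\log n\rfloor$ out of $n$ bits are agnostically learnable from polynomially many samples. They are not learnable from polynomially many statistical queries of inverse polynomial tolerance.
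- (c) For $n\ge5$, learning parities under the uniform distribution to error $1/4$ with probability $2/3$ at depth $R$ requires $\frac15e^{-R}2^{n/2^{R+1}}$ samples.

**Effect of the depth.** At every constant depth, parities need exponentially many samples. The exponent tends to zero as the depth grows. Polynomial sample complexity requires depth at least $(1-o(1))\log_2n$.

## 5 Conclusion

Noisy sums with fresh noise lie strictly between statistical queries and central differential privacy. Peel gains its power by reusing records with suitably shaped noise, and every further reuse can give an exponential saving. For testing, our lower bounds show that it uses the optimal number of rounds on a natural family of problems, and that its worst-case sample overhead has the right form.

## References

1. M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS, 2016.
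2. E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
3. E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992.
4. L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. JCSS, 1992.
5. D. Beaver. Efficient multiparty protocols using circuit randomization. CRYPTO, 1991.
6. D. Beaver, J. Feigenbaum. Hiding instances in multioracle queries. STACS, 1990.
7. A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. TCC, 2020.
8. A. Blum, C. Dwork, F. McSherry, K. Nissim. Practical privacy: the SuLQ framework. PODS, 2005.
9. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
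10. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
11. L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. arXiv:2009.09604.
12. A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC, 2021.
13. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
14. V. Feldman, B. Ghazi. On the power of learning from $k$-wise queries. ITCS, 2017.
15. Q. Geng, P. Viswanath. The optimal noise-adding mechanism in differential privacy. IEEE Transactions on Information Theory, 2016.
16. A. Gupta, M. Hardt, A. Roth, J. Ullman. Privately releasing conjunctions and the statistical query barrier. STOC, 2011.
17. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
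18. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
19. M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.
20. S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM Journal on Computing, 2011.
21. M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
22. G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. JACM, 2015.
23. E. Viola, A. Wigderson. Norms, XOR lemmas, and lower bounds for polynomials and protocols. Theory of Computing, 2008.

# Appendix

**Outline.** Section A contains the proofs. Section B implements modular sums with real vectors. Section C states the limitations of the results.

## A Proofs

### A.1 Proof of Theorem 1

Write $\nu_s=D_s-U$, so that $\sum_z\nu_s(z)=0$ and $\sum_z|\nu_s(z)|\le2$. A *pattern* assigns either $D_s$ or $U$ to each input position. The inputs are then drawn independently given $s$.

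An *observable* of length $j$ with $\ell$ side inputs consists of a $j$-round protocol and $[-1,1]$-valued functions $g,b_1,\dots,b_j$. The protocol has at most $m$ records and $(\varepsilon_0,\delta)$-private rounds. The value of the observable on side inputs $v\in\mathcal X^\ell$ and given records is
$$\Phi=\mathbb E\Big[g(v,H_j)\prod_{t=1}^jb_t(v,H_{t-1},W_t)\Big].$$

**Removing one record.** Fix $v$ and all records, and let record $i$ equal $z$. Let $Z_t$ be the sum of the other messages, and let $\widetilde W_t=\psi_{t,i}(z)+W_t$. Given the past, $\widetilde W_t$ has density $p_{t,i,z}$ and is independent of $Z_t$.

The way $\widetilde W_t$ splits into message and noise has no effect on later rounds. We may therefore replace $b_t$ by its conditional mean $\bar b_t(v,z,H_{t-1},\widetilde W_t)\in[-1,1]$.

Next replace each density $p_{t,i,z}$ by $\min(p_{t,i,z},e^{\varepsilon_0}p_t)$. By privacy, this removes mass at most $\delta$ at every history. It thus changes $\Phi$ by at most $j\delta$.

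Let $\mathbb E^\circ$ refer to the run without record $i$, and put
$$c_t(z)=\min\Big(e^{-\varepsilon_0}\frac{p_{t,i,z}(W_t)}{p_t(W_t)},\,1\Big)\,\bar b_t(v,z,H_{t-1},W_t).$$
This is a $[-1,1]$-valued function of $(v,z,H_{t-1},W_t)$ that does not depend on $g$. We have shown that
$$\Big|\Phi-e^{j\varepsilon_0}\,\mathbb E^\circ\Big[g\prod_{t=1}^jc_t(z)\Big]\Big|\le j\delta. \tag{A.1}$$

**Lemma 8.** Consider a protocol with $k\ge1$ rounds, all $(\varepsilon_0,\delta)$-private, on at most $m$ records drawn according to any pattern. Let $c_t(z)\in[-1,1]$ be functions of $(z,H_{t-1},W_t)$. Then
$$\Big(\mathbb E\Big[\Big(\sum_z\nu_s(z)\prod_{t=1}^kc_t(z)\Big)^2\Big]\Big)^{1/2}\le8me^{k\varepsilon_0}(\eta_{2k}+k\delta)^{2^{-k}},$$
where the expectation includes $s$.

*Proof.* Put $\theta=\eta_{2k}+k\delta$. The left side is at most $2$, so we may assume $\theta\le1$.

Let $\Gamma(j,\ell)$ be the supremum of $|\mathbb E_{\rm pattern}\Phi-\mathbb E_U\Phi|$ over observables of length $j$ with $\ell$ side inputs, and over patterns for both side inputs and records. Here $\mathbb E_U$ draws every input from $U$. An observable of length zero depends only on its side inputs, so $\Gamma(0,\ell)\le2\eta_\ell$.

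We first claim that, in a $j$-round protocol, functions $c_t$ that may also depend on $\ell$ side inputs satisfy
$$\mathbb E\Big[\Big(\sum_z\nu_s(z)\prod_{t=1}^jc_t(z)\Big)^2\Big]\le4\,\Gamma(j-1,\ell+2). \tag{A.2}$$
Expanding the square gives $\mathbb E\sum_{z,z'}\nu_s(z)\nu_s(z')\Phi'$, where $\Phi'$ is the expectation of $\prod_tc_t(z)c_t(z')$ over the run.

Given the past and the records, $W_j$ has density $p_j$. Integrating out $W_j$ turns the last factor into a $[-1,1]$-valued function of $(v,z,z',H_{j-1})$. Hence $\Phi'$ is an observable of length $j-1$ with side inputs $(v,z,z')$.

Now expand $\nu_s\otimes\nu_s$ into four patterns with signs $+,-,-,+$. Each expectation is within $\Gamma(j-1,\ell+2)$ of $\mathbb E_U\Phi'$, and the four copies of $\mathbb E_U\Phi'$ cancel. This proves (A.2).

To bound $\Gamma(j,\ell)$, switch the records from $D_s$ to $U$ one at a time. By (A.1), Cauchy–Schwarz and (A.2), each switch changes the expectation by at most
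$$2j\delta+2e^{j\varepsilon_0}\sqrt{\Gamma(j-1,\ell+2)}.$$
Once all records have law $U$, switching the side inputs costs at most $2\eta_\ell$.

Set $\Gamma_j=\Gamma(j,2k-2j)$ for $0\le j\le k$. Then
$$\Gamma_0\le2\theta,\qquad \Gamma_j\le2m\theta+2me^{k\varepsilon_0}\sqrt{\Gamma_{j-1}} .$$
Induction gives $\Gamma_j\le16m^2e^{2k\varepsilon_0}\theta^{2^{-j}}$. Applying (A.2) with $j=k$ and $\ell=0$ proves the lemma. ∎

We now prove the theorem. Put $\theta=\eta_{2R}+R\delta$, and assume $\theta\le1$, as otherwise the bound is trivial.

First consider a single phase, padded to exactly $R$ rounds. Switch its records one at a time. Apply (A.1) with $b_t=1$, and for each $s$ take the supremum over $g$. One switch changes the transcript law in total variation by at most
$$R\delta+\tfrac12e^{R\varepsilon_0}\,\mathbb E\Big|\sum_z\nu_s(z)\prod_tc_t(z)\Big|,$$
where the expectation is over the other records and the run without the switched record. Averaging over $s$ and using Lemma 8, the total over all switches is at most
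$$mR\delta+4m^2e^{2R\varepsilon_0}\theta^{2^{-R}}\le5m^2e^{2R\varepsilon_0}\theta^{2^{-R}} .$$

For several phases, switch one phase at a time, keeping earlier phases on $U$ and later phases on $D_s$. The earlier history is independent of $s$ and can be treated as public coins. For fixed $s$, the later phases apply the same post-processing to both laws. The one-phase bounds therefore add. The squares of the phase sizes sum to at most $m^2$, which finishes the proof. ∎

### A.2 Proof of Theorem 2

Switch the records from $D_s$ to $U$ one at a time, and consider the switch of record $i$. Write $\varepsilon_t=\varepsilon_{t,i}$. Expectations below are over $s$, the other records, and the run without record $i$. Define
$$x_t(z)=\frac{p_{t,i,z}(W_t)}{p_t(W_t)}-1 .$$
Given the past, $x_t(z)$ has mean zero. The Rényi bound of order two shows that its conditional second moment is at most $e^{\varepsilon_t^2}-1\le2\varepsilon_t^2$.

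When record $i$ equals $z$, the law of $(Z_t,\widetilde W_t)_{t\le T}$ has density $\prod_t(1+x_t(z))$ relative to the run without it. So the average cost of the switch is at most
$$\frac12\,\mathbb E\Big|\sum_z\nu_s(z)\sum_{A\subseteq[T]}\prod_{t\in A}x_t(z)\Big|. \tag{A.3}$$
The empty set contributes zero. We bound the large and small sets separately.

**Sets of size at least $R$.** Fix $z$. Let $e_{k,t}$ be the $k$th elementary symmetric polynomial in $x_1(z),\dots,x_t(z)$. Since $e_{k,t}=e_{k,t-1}+x_t(z)e_{k-1,t-1}$ and the cross term has mean zero,
$$\mathbb E e_{k,t}^2\le\mathbb E e_{k,t-1}^2+2\varepsilon_t^2\,\mathbb E e_{k-1,t-1}^2 .$$
By induction,
$$\mathbb Ee_{k,T}^2\le\sum_{|A|=k}\prod_{t\in A}2\varepsilon_t^2\le(2\varepsilon^2)^k/k! .$$
For $k\ge2$, the square roots of successive bounds have ratio at most $\sqrt{2/3}$. These sets therefore contribute at most $6\sqrt{(2\varepsilon^2)^R/R!}$ to (A.3).

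**Sets of size less than $R$.** Fix $A$ of size $k$ with $1\le k\le R-1$. We may assume $\varepsilon_t>0$ on $A$, since otherwise its term vanishes.

For $t\in A$, put $\zeta_t(z)=x_t(z)/(\sqrt2\varepsilon_t)$. Its conditional second moment is at most one. For $M\ge1$, let $c_t(z)$ be $\zeta_t(z)/M$ clipped to $[-1,1]$. Then $|\zeta_t-Mc_t|\le\zeta_t^2/M$. Telescoping the product and conditioning backwards in time gives
$$\mathbb E\Big|\sum_z\nu_s(z)\prod_{t\in A}\zeta_t(z)\Big|\le\frac{2k}M+M^k\,\mathbb E|\Psi|,\qquad \Psi=\sum_z\nu_s(z)\prod_{t\in A}c_t(z). \tag{A.4}$$

To bound $\Psi$, we remove the data from all rounds outside $A$. Fix the other records. For a subset $I$ of them, consider the run in which all of them participate in the rounds in $A$, but only those in $I$ participate elsewhere. Let $Q_I$ be the law of $(H_T,(W_t)_{t\in A})$ in this run. For fixed $s$, these variables determine $\Psi$.

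Suppose $I$ and $I'$ differ in record $j$. In a round in $A$, the conditional laws of $(Y_t,W_t)$ agree. In any other round, the conditional laws of $Y_t$ are $\varepsilon_{t,j}^2/2$-concentrated, because adding the remaining messages is post-processing.

By (F3) and (F4), the Rényi divergence of order two of $Q_{\rm all}$ from $Q_\emptyset$ is at most $m^2\varepsilon^2\le m^2$. Cauchy–Schwarz, followed by Jensen's inequality over $s$ and the records, gives
$$\mathbb E|\Psi|\le e^{m^2/2}\,(\mathbb E_\emptyset\Psi^2)^{1/2}.$$

Under $Q_\emptyset$, the releases outside $A$ can be generated from additional public coins. What remains is a protocol with $k$ rounds. Put
$$L=C4^RR^2(m^2+\ln(2+S)),\qquad \delta=e^{-L},\qquad \varepsilon_0=\tfrac12+\sqrt{2L}.$$
By (F2), its rounds are $(\varepsilon_0,\delta)$-private. By assumption, $\eta_{2k}+k\delta\le Re^{-L}\le1$. Lemma 8 now yields
$$\mathbb E|\Psi|\le K:=8m\,e^{m^2/2+R\varepsilon_0}\,(Re^{-L})^{2^{-R}} .$$

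For $C\ge8$ we have $R\sqrt{2L}\le2^{-R}L/2$. Hence, for a large enough absolute constant $C$,
$$\ln(1/K)\ge2^{-R}L/2-O(m^2+R)\ge R\ln(10mR)+R^2\ln(1+2S). \tag{A.5}$$

Take $M=K^{-1/R}$. The right side of (A.4) is then at most $2RK^{1/R}$. Moreover,
$$\sum_{|A|<R}\prod_{t\in A}\sqrt2\varepsilon_t\le\sum_{k<R}(2S)^k\le(1+2S)^R .$$
The small sets therefore contribute at most $R(1+2S)^RK^{1/R}$ to (A.3). By (A.5), this is at most $1/(10m)$. Summing over the $m$ switches proves the theorem. ∎

### A.3 Proof of Lemma 3

The probability that the noise of a group equals $(w,c)$ is proportional to $\pi(c-G_k(-w))$. Any two values of $\pi$ have ratio at most $(1+\tau)/(1-\tau)=e^{\varepsilon_0}$. Hence any two translates of this noise are $(\varepsilon_0,0)$-close. Removing or replacing a record translates the block of its own group and leaves the other blocks unchanged. ∎

### A.4 Proof of Lemma 4

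Let $a_1,\dots,a_k$ be affine forms and $y_1,\dots,y_k$ constants. The difference $\prod_ja_j(x)-\prod_j(a_j(x)-y_j)$ is a linear combination of products of at most $k-1$ affine forms. Thus $F_{k-1}$ has degree at most $k-1$. In particular, $F_0$ is a constant known to the server.

In Algorithm 1 we have $y_k=L_k(u)+W_k$. Therefore
$$c_k=G_k(L_k(u)-y_k)+\xi_k=F_k(u)-F_{k-1}(u)+\xi_k .$$
Summing over $k$ gives the formula for $o$. The $\xi_k$ are independent, each with the real Fourier coefficient $\lambda$, which gives the formula for the cosine.

For the last claim, let $u$ have coordinates $u_{i,z}=\mathbf 1[z_i=z]$, where record $i$ supplies the coordinates with first index $i$. A function $f$ of the records $i_1,\dots,i_k$ equals
$$\sum_{a_1,\dots,a_k\in\mathcal X}f(a_1,\dots,a_k)\,u_{i_1,a_1}\cdots u_{i_k,a_k},$$
which has degree at most $k$. ∎

### A.5 Proof of Theorem 5

**The general upper bound.** Split the records into groups of size $k$, and give each group independent public coins for the test. Run Peel with $Q=2$ and $\varepsilon_0=\varepsilon/k$ on the output bit of the test. By Lemma 4, the mean of $(-1)^o$ is at least $\lambda^k/3$ in one case and at most $-\lambda^k/3$ in the other. So $O(\lambda^{-2k})$ groups suffice.

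**A parity check of order $R$.** For points $z_a=(x_a,y_a)$, define the divided difference
$$\Delta(z_1,\dots,z_R)=\sum_{a=1}^R\frac{y_a}{\prod_{b\ne a}(x_a-x_b)},$$
and set it to zero if two of the $x_a$ coincide. Label a group of $2R$ records as $z_{a,0},z_{a,1}$ for $a\in[R]$, and put
$$F=\sum_{\sigma\in\{0,1\}^R}(-1)^{|\sigma|}\,\Delta(z_{1,\sigma_1},\dots,z_{R,\sigma_R}).$$
The $2R$ first coordinates are distinct except with probability at most $2R^2/q\le0.1$. Condition on distinct first coordinates.

The divided difference of $x^j$ at $R$ points is the complete homogeneous symmetric polynomial of degree $j-R+1$, or zero if $j<R-1$. Under $D_s$, it follows that $\Delta$ is a polynomial of degree at most $R-1$ in $x_1,\dots,x_R$. Each of its monomials omits a variable and so cancels in the alternating sum. Hence $F=0$.

Under $U$, the coefficient of $y_{1,0}$ in $F$ is
$$\prod_{b=2}^R\Big(\frac1{x_{1,0}-x_{b,0}}-\frac1{x_{1,0}-x_{b,1}}\Big)\ne0 .$$
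Hence $F$ is uniform on $\mathbb F_q$.

**(a)** The event $F=0$ has probability at least $0.9$ under $D_s$ and at most $0.1+1/q$ under $U$. This is a test on $2R$ samples. A curator counts this event over $O(1/\varepsilon)$ groups and adds Laplace noise of scale $1/\varepsilon$.

**(b)** Each summand of $F$ depends on $R$ records. Run Peel with $Q=q$ and $\varepsilon_0=\varepsilon/R$. The mean of $\cos(2\pi F/q)$ is at least $0.8$ under $D_s$ and at most $0.1$ under $U$. By Lemma 4, $O(\lambda^{-2R})$ groups suffice.

**(c)** Choose $s$ uniformly. Its values at any $2R-1$ distinct points are independent and uniform, so
$$\eta_{2R-2}\le\eta_{2R-1}\le2R^2/q .$$
A successful test has $\mathrm{TV}(P_s,P_U)\ge1/3$ for every $s$. Theorem 1 at depth $R-1$ gives
$$\tfrac13\le5m^2e^{2R}(2R^2/q)^{2^{-(R-1)}} .$$
The claim follows because $(2R^2)^{2^{-R}}\le2$.

**(d)** Suppose $m\le\frac1{60}\sqrt{R!/(2\varepsilon^2)^R}$. Then $m^2\le(R/\varepsilon^2)^R$. For large enough $C'$, the assumption on $q$ implies the hypothesis of Theorem 2. That theorem bounds the average distance by $1/5<1/3$, so the test fails. Finally, $R!\ge(R/e)^R$ and $2e<6$ give the stated bound. ∎

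### A.6 Proof of Theorem 6

Repeat some functions so that $d$ is a power of two, and put $\gamma=\alpha d^{-3/R}$. For a public distribution $D'$, let $\mu_a=\mathbb E_Dh_a-\mathbb E_{D'}h_a$. Write $\mu_B$ for the restriction of $\mu$ to $B\subseteq[d]$. We first construct a norm test.

**Lemma 9.** Let $B$ be nonempty, let $\gamma|B|^{1/R}\le\theta\le1$, and let $\beta'\le1/2$. There is a phase of $R$ rounds with pure budget $\varepsilon$ that uses
$$O\big(R^2(5R/\varepsilon)^{2R}\gamma^{-2}\ln d\,\ln(1/\beta')\big)$$
records and has the following guarantee. With probability at least $1-\beta'$, it accepts if $\|\mu_B\|_R\ge\theta$ and rejects if $\|\mu_B\|_R\le4^{-1/R}\theta$.

*Proof.* For a group of $b$ records, put
$$N_a=\sum_{i=1}^bh_a(z_i)-\lfloor b\,\mathbb E_{D'}h_a\rfloor,\qquad F=\sum_{a\in B}N_a^R .$$
Then $F$ is an integer polynomial of degree $R$ in a sum of features. Since $R$ is even, $0\le F\le db^R$.

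By Hoeffding's inequality, we can choose $b=O(R^2\gamma^{-2}\ln d)$ with $b\ge16R/\gamma$ such that
$$\max_a|N_a/b-\mu_a|\le\gamma/(8R)$$
with probability at least $0.95$. On this event, $F^{1/R}/b$ is within $\theta/(8R)$ of $\|\mu_B\|_R$. In the accepting case, this gives
$$F\ge(b\theta)^R\big(1-\tfrac1{8R}\big)^R\ge\tfrac78(b\theta)^R .$$
In the rejecting case, it gives
$$F\le(b\theta)^R\big(4^{-1/R}+\tfrac1{8R}\big)^R\le\tfrac14e^{1/4}(b\theta)^R\le\tfrac13(b\theta)^R .$$
Let $\Theta=\lceil(b\theta)^R\rceil$. Since $(b\theta)^R\ge64$, the quantity $\mathbb E(1-F/\Theta)_+$ is at most $0.2$ in the accepting case and at least $0.6$ in the rejecting case.

It remains to estimate this quantity. Take $Q=(d+2)b^R$ and $I=\{0,\dots,\Theta-1\}\subseteq\mathbb Z_Q$. Define
$$w(\omega)=\frac1{Q\Theta}\Big|\sum_{y\in I}e^{2\pi\mathrm i\omega y/Q}\Big|^2 .$$
By Parseval's identity, $w$ is a probability distribution on $\mathbb Z_Q$. Since $0\le F\le Q-\Theta$, Fourier inversion gives
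$$\mathbb E_{\omega\sim w}\cos(2\pi\omega F/Q)=\frac{|I\cap(I+F)|}{\Theta}=(1-F/\Theta)_+ .$$

For each group, draw $\omega\sim w$ using public coins. Run Peel on the polynomial $\omega F$ with $\varepsilon_0=\varepsilon/R$. By Lemma 4, $\lambda^{-R}\cos(2\pi o/Q)$ is an unbiased estimate of $\mathbb E(1-F/\Theta)_+$, and its absolute value is at most $\lambda^{-R}$. Average it over $O(\lambda^{-2R}\ln(1/\beta'))$ groups, and accept if the average is below $0.4$. Hoeffding's inequality finishes the proof. ∎

**Finding a discrepancy.** Assume for now that every test meets its guarantee. Put $\theta_l=\alpha8^{-l/R}$ and start with $B=[d]$. At level $l=0,\dots,\log_2d-1$, split $B$ into two equal halves. Test each half on fresh records with threshold $\theta=2^{-1/R}\theta_l$, and continue with an accepted half. Lemma 9 applies, because a half $B'$ satisfies
$$\theta^R/|B'|=\alpha^R4^{-l}/d\ge\gamma^R .$$

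If $\|\mu_B\|_R\ge\theta_l$, then some half has norm at least $\theta$ and is accepted. Every accepted half has norm greater than $4^{-1/R}\theta=\theta_{l+1}$. There are thus two possibilities.

- Both halves are rejected at level zero. Then $\|\mu\|_\infty\le\|\mu\|_R<\alpha$, and we output $D'$.
- The search reaches an index $a$ with $|\mu_a|\ge\gamma$.

In the second case, one Laplace-noised count on $O(\varepsilon^{-1}\gamma^{-2}\ln(1/\beta'))$ fresh records finds $\sigma=\operatorname{sign}(\mu_a)$, except with probability $\beta'$.

**Updating the distribution.** Start with $D'$ uniform. After finding $(a,\sigma)$, multiply $D'(z)$ by $e^{4\gamma\sigma h_a(z)}$ and normalize. By Hoeffding's lemma, $\mathrm{KL}(D\|D')$ decreases by
$$4\gamma\sigma\,\mathbb E_Dh_a-\ln\mathbb E_{D'}e^{4\gamma\sigma h_a}\ge4\gamma|\mu_a|-2\gamma^2\ge2\gamma^2 .$$
Its initial value is at most $\ln|\mathcal X|$. So the algorithm stops within $J=\lfloor\ln|\mathcal X|/(2\gamma^2)\rfloor+1$ searches.

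Reserve records in advance for $J(2\log_2d+1)$ phases, and let $\beta'$ be $\beta$ divided by this number. A union bound gives correctness. Each record belongs to one phase, so the protocol has depth $R$ and pure budget $\varepsilon$. Multiplying the number of phases by the size in Lemma 9, and using $\gamma^{-4}=\alpha^{-4}d^{12/R}$, gives the sample bound. ∎

### A.7 Proof of Corollary 7

Part (a) follows from Theorem 6 with $d=2^n$.

In part (b), the class has size $d=n^{\omega(1)}$ with $\log d\,\log\log d=O(\log^2n)$. Theorem 6 therefore gives polynomial sample complexity. The members of the class are pairwise orthogonal under the uniform distribution. Learning $d$ such functions from queries of tolerance at least $d^{-1/3}$ requires $\Omega(d^{1/3})$ queries [9].

For part (c), let $D_s$ be the law of $(x,\langle s,x\rangle)$ for uniform $x\in\mathbb F_2^n$, choose $s$ uniformly, and let $U$ be uniform. The labels of linearly independent inputs are independent and uniform, so $\eta_{2R}\le2^{2R-n}$.

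By Parseval's identity, a fixed hypothesis has error at most $1/4$ on at most four parities. Under $P_U$, the hypothesis is independent of $s$. A successful learner therefore has
$$\mathbb E_s\mathrm{TV}(P_s,P_U)\ge\tfrac23-2^{2-n}\ge\tfrac12 .$$
Theorem 1 with $\varepsilon_0=1$ and $\delta=0$, together with $2R\le2^R$, gives $m^2\ge e^{-2R}2^{n/2^R}/20$. ∎

## B Implementation with real vectors

Consider a round over $\mathbb Z_Q^N$ with deterministic encoders and noise law $p$. Represent the messages and the noise $W$ by vectors in $\{0,\dots,Q-1\}^N$. Add the messages over the reals, and use the noise $W+QK+V$. Here the coordinates of $K\in\mathbb Z^N$ are independent with probabilities proportional to $e^{-\kappa|k|}$, and $V$ is uniform on $[0,1)^N$. Rounding the release down and reducing modulo $Q$ recovers the original release.

The density of the new noise at $y$ is proportional to
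$$p(\lfloor y\rfloor\bmod Q)\prod_{a=1}^Ne^{-\kappa|\lfloor y_a/Q\rfloor|}.$$
Removing or replacing a record changes each $\lfloor y_a/Q\rfloor$ by at most one. The pure privacy parameter thus increases by at most $\kappa N$, which can be made arbitrarily small. Since $\lambda\ge0.23\,\varepsilon_0$, we can lower $\varepsilon_0$ slightly to absorb this increase without changing the sample bounds. All our upper bounds therefore hold for real vectors with continuous additive noise.

## C Potential limitations of Peel

**Discussion.** Our results concern sample complexity. The messages of Peel can have very large dimension, and the learner is not computationally efficient. The noise must also be sampled by a trusted aggregator in each round, so we do not obtain protocols for the robust shuffle model.

Three quantitative questions remain.

- For parities at depth $R$, the exponent lies between $\Omega(n/2^R)$ and $O(n/R)$, apart from terms depending only on $R$ and $\varepsilon$.
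- The separation from central DP at unbounded depth uses a testing problem with long records. We do not determine whether parities can be learned from polynomially many samples at unbounded depth.
- Theorem 1 is useful for approximate DP only when $\delta$ is small compared with $m^{-2^{R+1}}$.
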